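# A Necessary and Sufficient Condition for Learning Languages and Their Unbounded Unions with Refinement Operators and Auxiliary Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which classes of languages can be learned from positive data with a refinement operator when auxiliary hypotheses may be added. A class extends to one with such an operator if and only if every set obtained by deleting finitely many objects from one of its languages, or from the universe, has a finite tell-tale. The same condition characterizes refinement for unbounded unions, with no compactness assumption. The extension is computable when membership in the class has a decidable first-order theory, and it needs an oracle in general. For intersection-closed compact classes we obtain a converse of the theorem of Okayama, Yoshinaka, Otaki, and Yamamoto on unbounded unions. For arbitrary compact classes, whether their theorem applies to some extension, with oracles allowed, is $\Sigma^1_1$-complete.

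## 1 Introduction

In this paper, we determine how far refinement operators reach as a method for learning languages and their unions. We work in the model of *identification in the limit from positive data* (Gold, 1967), where a learner reads an enumeration of a target language and must eventually settle on a correct hypothesis.

A refinement operator sends each hypothesis to finitely many more specific ones. Ouchi and Yamamoto (2010) proved that a class $\mathcal C$ is learnable if it has an operator with suitable completeness properties. Okayama et al. (2014) proved that if, moreover, $\mathcal C$ is uniquely represented and compact with respect to containment, then the class $\mathcal C^*$ of its finite unions has such an operator too (see also Ouchi et al., 2017).

Learnability passes to subclasses, but the assumptions of these theorems do not. The theorems therefore apply to every class that can be *enlarged* to satisfy them. We ask which classes these are. The following variant of the opening example of Okayama et al. shows that the answer is delicate.

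**Example 1.** For an infinite decidable set $A\subsetneq\mathbb N$, let $\mathcal C_A=\{\{a\}\mid a\in A\}\cup\{\mathbb N\}$. The class $\mathcal C_A^*$ is learnable: conjecture the data seen so far until a number outside $A$ appears. Neither $\mathcal C_A$ nor $\mathcal C_A^*$ has a suitable operator, because finitely many proper sublanguages of $\mathbb N$ cannot subsume all the others.

If $A$ is the set of even numbers, the defect can be repaired. Add the languages $B_n=\mathbb N\setminus\{1,3,\dots,2n-1\}$, and refine $B_n$ into $B_{n+1},\{0\},\{2\},\dots,\{2n\}$. The theorem of Okayama et al. now applies.

If $A=\mathbb N\setminus\{0\}$, no repair exists. Whenever finitely many proper subsets of $\mathbb N$ subsume all finite subsets of $A$, one of them is $A$. By Gold's theorem, adding $A$ to $\mathcal C_A^*$ destroys learnability.

Our main result (Theorem 15) says that, computability aside, this is the only kind of obstruction. A repair exists unless deleting finitely many objects from a language, or from the universe, leaves a set without a tell-tale. Equivalently, refinement learns exactly the classes having a learner that still converges when finitely many objects are withheld from a language or from the universe. Requiring the enlarged class to be compact costs nothing for intersection-closed compact classes (Theorem 19). In general it makes the problem $\Sigma^1_1$-complete (Theorem 20).

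Earlier non-existence results for refinement operators concern a fixed hypothesis space, such as clauses (van der Laag and Nienhuys-Cheng, 1998) or description logics (Lehmann and Hitzler, 2008). Enlarging the hypothesis space is a standard device in inductive inference (Lange, Zeugmann, and Zilles, 2008), but to our knowledge its effect on refinement has not been characterized. Tell-tales are due to Angluin (1980). Learning from incomplete data has been studied under the requirement that the final hypothesis be correct (Fulk and Jain, 1996), whereas only convergence matters here.

Section 2 fixes notation and recalls the known theorems. Section 3 proves our results and compares them with other learnability conditions. Section 4 concludes.

## 2 Preliminaries

### Gold-style Learning and Tell-tales

Fix a recursively enumerable set $X$ of objects. A *language* is a nonempty subset of $X$. A *concept class* $(\mathcal C,\mathcal H,L(\cdot))$ consists of a nonempty recursively enumerable set $\mathcal H$ of hypotheses, languages $L(h)$ for which $x\in L(h)$ is decidable uniformly in $x$ and $h$, and the class $\mathcal C=\{L(h)\mid h\in\mathcal H\}$. We usually write just $\mathcal C$. The nonempty finite unions of members of $\mathcal C$ form the concept class $\mathcal C^*$, whose hypotheses are finite subsets of $\mathcal H$. The unions of at most $k$ members form $\mathcal C^k$.

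A *presentation* of a language $K$ is an infinite sequence whose set of entries is $K$. An *inductive inference machine* (IIM) computes a hypothesis from each finite sequence of objects. It *converges* on a presentation if its outputs on the prefixes are eventually constant. It *identifies* $\mathcal C$ if, on every presentation of every $K\in\mathcal C$, it converges to a hypothesis for $K$. Its hypotheses may come from a larger concept class.

Let $K\subseteq X$, not necessarily in $\mathcal C$. A *tell-tale of $K$ in $\mathcal C$* is a finite $T\subseteq K$ such that no $M\in\mathcal C$ satisfies $T\subseteq M\subsetneq K$.

### Learning with Refinement Operators

We use the formulation and labels of Okayama et al. (2014).

**Definition 2.** A *refinement operator* is a map $\rho:\mathcal H\to2^{\mathcal H}$ with the following properties. We call a move from $h$ to some $g\in\rho(h)$ a *step*.

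- [R-1] Each $\rho(h)$ is recursively enumerable.
- [R-2] If $g\in\rho(h)$, then $L(g)\subseteq L(h)$.
- [R-3] No nonempty sequence of steps returns to its start.

**Condition 3.**

- [A-1] Each $\rho(h)$ is finite and can be computed from $h$.
- [A-2] If $K\in\mathcal C$ and $K\subsetneq L(h)$, some sequence of steps leads from $h$ to a hypothesis for $K$.
- [A-3] There is a finite $I\subseteq\mathcal H$ from which a hypothesis for each member of $\mathcal C$ is reachable in zero or more steps.
- [A-4] No infinite sequence of steps keeps the language unchanged.

A concept class is *refinable* if it has a refinement operator satisfying Condition 3.

**Condition 4.**

- [C-1] Distinct hypotheses represent distinct languages.
- [C-2] (Compactness.) If $L,L_1,\dots,L_n\in\mathcal C$ and $L\subseteq L_1\cup\dots\cup L_n$, then $L\subseteq L_i$ for some $i$.

**Theorem 5** (Ouchi and Yamamoto 2010; Okayama et al. 2014)**.** Every refinable class is identified by some IIM. If $\mathcal C$ is refinable and satisfies Condition 4, then $\mathcal C^*$ is refinable.

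### Extensions and Effectiveness

An *extension* of $\mathcal C$ is a concept class $\mathcal D$ over the same set $X$ with $\mathcal C\subseteq\mathcal D$. A statement holds *with an oracle* if it holds when all computability requirements are taken relative to a suitable set of integers. Theorem 5 and all proofs below relativize.

**Definition 6.** A concept class is *elementary* if one can decide all first-order sentences that have variables over $X$ and $\mathcal H$, constants for their elements, and atomic formulas $x=y$ and $x\in L(h)$.

Families definable in Presburger arithmetic are elementary. So are *automatic families*, in which $X$ and $\mathcal H$ are regular and membership is recognized by a synchronous finite automaton (Khoussainov and Nerode, 1995; Jain, Luo, and Stephan, 2012). Every concept class is elementary relative to its set of true sentences. It therefore suffices to carry out our constructions for elementary classes.

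## 3 Learning with Refinement Operators and Auxiliary Hypotheses

We first derive a necessary condition and then prove it sufficient, treating single languages and unbounded unions together.

### A Necessary Condition

**Definition 7.** A *punctured language* of a class $\mathcal V$ is a nonempty set $L\setminus F$, where $L\in\mathcal V\cup\{X\}$ and $F$ is finite.

**Condition 8.** [P] Every punctured language of $\mathcal V$ has a tell-tale in $\mathcal V$.

This condition passes to subclasses and is unaffected by adding $X$ to the class.

Given $\rho$, say that $h$ *fits* a set $S$ if $S\subseteq L(h)$ and $S\not\subseteq L(g)$ for all $g\in\rho(h)$. By [A-2] and [R-2],

$$\text{if } h \text{ fits a member } K \text{ of the class, then } L(h)=K. \tag{1}$$

The next learner is a form of the MINL strategy of Ouchi and Yamamoto.

**Lemma 9.** Every refinable class $\mathcal D$ is identified by an IIM that converges on all presentations of all punctured languages of $\mathcal D$.

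*Proof.* Add a hypothesis $\top$ with $L(\top)=X$ and $\rho(\top)=I$. This preserves Condition 3.

Let $K=L(h)\setminus F$ be punctured. Starting at $h$, take steps to hypotheses whose languages contain $K$ for as long as possible. Only finitely many sets lie between $K$ and $L(h)$, so by [R-2] and [A-4] the process stops. Its last hypothesis fits $K$.

After $n$ examples, the IIM outputs the first of the first $n$ hypotheses that fits the data, or $\top$ if there is none. Fix a presentation of $K$ and a hypothesis $g$. Since $\rho(g)$ is finite, for all large $n$ the hypothesis $g$ fits the data if and only if it fits $K$. Thus the IIM converges to the first hypothesis fitting $K$. If $K\in\mathcal D$, this hypothesis is correct by (1). □

**Lemma 10.** If an IIM, possibly with an oracle, identifies $\mathcal V$ and converges on all presentations of a language $K$, then $K$ has a tell-tale in $\mathcal V$.

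*Proof.* We use the locking argument of Blum and Blum (1975). There is a finite sequence $\tau$ from $K$ after which no further examples from $K$ change the output $h$. Otherwise, alternately forcing a change and appending the next element of $K$ would give a presentation on which the IIM diverges.

Suppose $M\in\mathcal V$ contains the entries of $\tau$ and $M\subseteq K$. Then $\tau$ extends to a presentation of $M$, so $M=L(h)$. Hence the entries of $\tau$, together with an element of $K\setminus L(h)$ if there is one, form a tell-tale. □

### Constructing the Auxiliary Hypotheses

A *cover* of $K$ in $\mathcal D$ is a finite family of members of $\mathcal D$, each properly contained in $K$, such that every member of $\mathcal D$ properly contained in $K$ lies within one of them.

**Lemma 11.** Suppose that inclusion is decidable in a concept class $\mathcal D$, that every member lies within one of finitely many fixed members, and that from $h$ one can compute a set $R(h)$ of hypotheses forming a cover of $L(h)$. Then $\mathcal D$ is refinable.

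*Proof.* Enumerate the hypotheses without repetition and put

$$\rho(h)=R(h)\cup\{g\mid g\text{ precedes }h\text{ and }L(g)\subsetneq L(h)\}.$$

This is finite and computable, and each step strictly shrinks the language. It remains to check [A-2] and [A-3].

Let $L(g)\subsetneq L(h)$. Starting at $h$, follow $R$ through languages containing $L(g)$. Either we reach $L(g)$, or we visit infinitely many distinct hypotheses. In the latter case one of them comes after $g$ and has a step to $g$. This proves [A-2], and the fixed members then give [A-3]. □

If $T$ is a tell-tale of $K$, adding the nonempty sets $K\setminus\{t\}$ for $t\in T$ gives $K$ a cover. The difficulty is that the new languages need covers too, and that they and their unions may spoil the tell-tales of other sets. We first show that finitely many additions preserve the existence of tell-tales.

**Lemma 12.** Let $\mathcal V$ satisfy [P], let $L\in\mathcal V\cup\{X\}$, and let $F$ be finite. There is a finite $T\subseteq L\setminus F$ such that every $M\in\mathcal V$ with $T\subseteq M\subseteq L$ contains $L\setminus F$.

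*Proof.* For each $G\subseteq F$ with $L\setminus G\neq\emptyset$, choose a tell-tale $T_G$ of $L\setminus G$. Put $T=(\bigcup_G T_G)\setminus F$. If $T\subseteq M\subseteq L$, then for $G=F\setminus M$ we have $T_G\subseteq M\subseteq L\setminus G$. Hence $M=L\setminus G\supseteq L\setminus F$. □

In the next two lemmas, $\langle\mathcal B\rangle$ denotes either $\mathcal B$ throughout (the *plain case*) or $\mathcal B^*$ throughout (the *union case*). We assume that $X\in\mathcal C$ and that $\mathcal V=\langle\mathcal C\rangle$ satisfies [P].

Let $\mathcal P$ be the family of punctured languages of $\mathcal V$. For a finite $E\subseteq\mathcal P$, put $\mathcal V[E]=\langle\mathcal C\cup E\rangle$. Then $\mathcal V[E]\subseteq\mathcal P$, because in the union case $\mathcal P$ is closed under finite unions.

**Lemma 13.** For every finite $E\subseteq\mathcal P$, every $K\in\mathcal P$ has a tell-tale in $\mathcal V[E]$.

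*Proof.* In the plain case, take a tell-tale in $\mathcal V$ and add an element of $K\setminus M$ for each $M\in E$ properly contained in $K$.

In the union case, write $K=L_0\setminus F_0$, and let $L_j\setminus F_j$ $(1\le j\le r)$ be the members of $E$ contained in $K$. Here all $L_j$ are in $\mathcal C^*$ and all $F_j$ are finite. Put $L=\bigcup_{j=0}^rL_j$ and $F=\bigcup_{j=0}^rF_j$. Then $L\setminus F=K\setminus F$. Take $T$ from Lemma 12 for $L$ and $F$.

Suppose $N\in\mathcal V[E]$ and $T\cup(K\cap F)\subseteq N\subseteq K$. Express $N$ as a union of members of $\mathcal C\cup E$, and replace each constituent $L_j\setminus F_j$ by $L_j$. This gives $N'\in\mathcal C^*$ with $T\subseteq N'\subseteq L$ and $N'\setminus F=N\setminus F$. By the choice of $T$, we have $N\supseteq K\setminus F$, so $N=K$. Thus $T\cup(K\cap F)$ is a tell-tale. □

List $\mathcal P$ as $K_0,K_1,\dots$, allowing repetitions, and run the procedure in Figure 1. The set $E$ is global, and all calls are executed one after another. Let $\mathcal D$ consist of $\mathcal C$ and all languages ever put into $E$.

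```
Procedure Extend
  E := ∅
  for n = 0, 1, 2, ... do
      choose a tell-tale T_n of K_n in V[E]
      S := T_0 ∪ ... ∪ T_n
      R_n := the union of Split(K_n \ {t}) over t ∈ T_n
  end for

Algorithm Split(K)
  if K = ∅ then
      return ∅
  else if, for all i ≤ n, T_i is a tell-tale of K_i in V[E ∪ {K}] then
      E := E ∪ {K}
      return {K}
  else
      return the union of Split(K \ {t}) over t ∈ K ∩ S
  end if
```

Figure 1: Construction of the auxiliary hypotheses.

**Lemma 14.** Every stage terminates, and $R_n$ is a cover of $K_n$ in every class between $\mathcal D$ and $\langle\mathcal D\rangle$.

*Proof.* Lemma 13 provides $T_n$, and each recursive call decreases $|K\cap S|$. So every stage terminates with $E$ finite.

The test in Split ensures that each $T_i$, once chosen, remains a tell-tale of $K_i$ in the current $\mathcal V[E]$. Every member of $\langle\mathcal D\rangle$ eventually belongs to $\mathcal V[E]$. Therefore

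$$T_i\text{ is a tell-tale of }K_i\text{ in }\langle\mathcal D\rangle\text{ for every }i.\tag{2}$$

We claim that, for each call Split$(K)$, every $N\in\langle\mathcal D\rangle$ with $N\subseteq K$ lies within a returned set. We use induction on $|K\cap S|$. Only the case where the test fails needs proof.

In that case, some member of $\mathcal V[E\cup\{K\}]$ violates some $T_i$ with $i\le n$. This member is not in $\mathcal V[E]$, so

$$T_i\subseteq K\cup M\subsetneq K_i,$$

where $M=\emptyset$ or, in the union case only, $M\in\mathcal V[E]$. Now $N\cup M$ belongs to $\langle\mathcal D\rangle$ and is properly contained in $K_i$. By (2), it omits some $t\in T_i$. Since $t\notin M$, we have $t\in K\cap S$. Since $t\notin N$, the induction hypothesis applies to Split$(K\setminus\{t\})$. This proves the claim.

The members of $R_n$ belong to $\mathcal D$ and are proper subsets of $K_n$. By (2), each $N\in\langle\mathcal D\rangle$ with $N\subsetneq K_n$ lies within $K_n\setminus\{t\}$ for some $t\in T_n$. By the claim, it lies within a member of $R_n$. □

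**Theorem 15** (Main Result)**.** Let $\mathcal C$ be a concept class, and let $\mathcal V$ be $\mathcal C$ or $\mathcal C^*$. With oracles allowed, the following are equivalent.

- (a) $\mathcal V$ satisfies [P].
- (b) $\mathcal V$ has a refinable extension.
- (c) Some IIM identifies $\mathcal V$ and converges on all presentations of all punctured languages of $\mathcal V$.
- (d) $\mathcal C$ has a refinable extension $\mathcal D$ that consists of punctured languages of $\mathcal V$ and satisfies [C-1], and for which, when $\mathcal V=\mathcal C^*$, the classes $\mathcal D^*$ and $\mathcal D^k$ $(k\ge1)$ are refinable as well.

If $\mathcal C$ is elementary, the equivalence holds without oracles.

*Proof.* Clearly (d) implies (b). Lemma 9 gives (b)⇒(c), and Lemma 10 gives (c)⇒(a).

Assume (a). We may suppose that $\mathcal C$ is elementary and contains $X$. Name each member of $\mathcal P$ by a hypothesis of $\mathcal V$ and a finite set. Inclusion between two members of $\mathcal P$ is a first-order statement. So is "$T$ is a tell-tale of $K$ in $\mathcal V[E]$" for given $T,K,E$, because a violating union can be reduced to one with at most $|T|+1$ constituents. Hence Figure 1 is an algorithm.

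Enumerate names for the members of $\mathcal D$, discarding each name whose language has already appeared. This gives a concept class satisfying [C-1]. Given a hypothesis of $\mathcal D$, or in the union case of $\mathcal D^k$ or $\mathcal D^*$, find $n$ such that $K_n$ is its language and compute $R_n$. Each of these classes contains $X$ and has decidable inclusion. Lemmas 11 and 14 now give (d). □

In the plain case, the test in Split merely asks that $T_i\subseteq K\subsetneq K_i$ fail for each $i\le n$. So no oracle is needed in that case whenever inclusion between punctured languages is decidable and their tell-tales in $\mathcal C$ can be computed.

**Corollary 16.** It is decidable whether a given automatic family has a refinable extension.

*Proof.* Order $X$ length-lexicographically. We claim that [P] is equivalent to the following statement. For all $L\in\mathcal C\cup\{X\}$ and $a\in X$, there is $b\ge a$ such that every $M\in\mathcal C$ with

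$$\{x\in L\mid a<x\le b\}\subseteq M\subseteq L$$

contains $\{x\in L\mid x>a\}$.

Lemma 12 gives one direction. Conversely, if $a$ bounds $F$, then $\{x\in L\setminus F\mid x\le b\}$ is a tell-tale of $L\setminus F$. The statement is a first-order sentence about an automatic structure, so it can be decided from the automata (Khoussainov and Nerode, 1995). □

A diagonalization in the style of Angluin (1980) shows that the oracle in Theorem 15 cannot always be removed.

**Example 17.** Let $X=\mathbb N\times\mathbb N$, $L_e=\{2e\}\times\mathbb N$, and $S_{e,n}=\{2e\}\times\{0,\dots,n\}$. Let $\mathcal C$ consist of all $L_e$ and those $S_{e,n}$ for which the $e$-th partial recursive function satisfies $\varphi_e(e)=n$. Each finite union contains only finitely many members of $\mathcal C^*$, and infinitely many objects belong to no language. Hence $\mathcal C^*$ satisfies [P].

Suppose $\mathcal D$ is a refinable extension of $\mathcal C$ without an oracle. Given $e$, search for $h$ and $n$ such that $h$ fits $S_{e,n}$ and $(2e,n+1)\in L(h)$. The search succeeds, because some hypothesis fits $L_e$. By (1), $S_{e,n}\notin\mathcal D$. But if $e$ is an index of the computable function $e\mapsto n$, then $S_{e,n}\in\mathcal C$, a contradiction.

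### Compact Extensions

We now ask when unbounded unions can be learned by applying Theorem 5 itself to an extension. Call $x\in L$ a *key* of $L$ in a class if every member containing $x$ contains $L$. If every member has a key, then [C-2] holds.

**Lemma 18.** Let $\mathcal C^*$ satisfy [P]. If a punctured language of $\mathcal C^*$ is the union of a subfamily of $\mathcal C^*$, it is the union of finitely many members of that subfamily.

*Proof.* Take a nonempty finite subfamily whose union contains a tell-tale. □

**Theorem 19.** Let $\mathcal C$ satisfy [C-2] and

- [C-3] if $L\in\mathcal C$, $M\in\mathcal C^*$, and $L\setminus M$ is finite, then $L\cap M\in\mathcal C^*\cup\{\emptyset\}$.

With oracles allowed, the following are equivalent.

- (a) $\mathcal C^*$ satisfies [P].
- (b) $\mathcal C\subseteq\mathcal D$ for some refinable $\mathcal D$ satisfying Condition 4.
- (c) $\mathcal C\subseteq\mathcal D^*$ for some refinable $\mathcal D$ satisfying Condition 4.

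If $\mathcal C$ is elementary, the equivalence holds without oracles.

Note that [C-3] holds if $\mathcal C$ is closed under nonempty binary intersections. It also holds if every difference $L\setminus M$ is empty or infinite.

*Proof.* Clearly (b) implies (c), and Theorems 5 and 15 give (c)⇒(a). Assume (a), with $\mathcal C$ elementary.

*Initial languages.* If $X\setminus\bigcup\mathcal C$ is finite, Lemma 18 and [C-2] show that every member lies within one of finitely many fixed members. Otherwise we achieve this by adding $X$ to $\mathcal C$, which preserves all the assumptions.

*Choice of objects.* For $L\in\mathcal C$, let $W_L$ be the union of its proper sublanguages in $\mathcal C$, and put

$$G_L=L\setminus W_L,\qquad \mathcal M_L=\{M\in\mathcal C^*\cup\{\emptyset\}\mid L\not\subseteq M\}.$$

By [C-2], $\mathcal M_L$ is closed under finite unions. Lemma 18 then gives $G_L\ne\emptyset$. For $M\in\mathcal M_L$ and integers $0\le n<|G_L|$, we choose objects

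$$x(L,M,n)\in G_L\setminus M$$

so that, for fixed $L$, different values of $n$ always give different objects.

If every element of $G_L$ is a key of $L$, let $x(L,M,n)$ be the $n$-th element of $G_L$, counting from $0$. Being a key, it lies outside $M$.

Otherwise, fix $y\in G_L$ that is not a key. We show that $G_L\setminus M$ is infinite for every $M\in\mathcal M_L$, so that all the objects can be chosen distinct. Suppose it is finite. Enlarging $M$ within $\mathcal M_L$, we may assume $y\in M$. The set $M'=W_L\cup M$ is cofinite in $L\cup M$. By Lemma 18, it is the union of $M$ and finitely many proper sublanguages of $L$, so $M'\in\mathcal M_L$. By [C-3], $L\cap M'$ is a union of proper sublanguages of $L$. Hence $y\in W_L$, a contradiction.

*The extension.* Let $\mathcal D$ consist of the languages

$$L^{(n)}=L\setminus\{x(L,M,i)\mid M\in\mathcal M_L,\ i<n\}\qquad(L\in\mathcal C,\ 0\le n<|G_L|).$$

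Write $(L,n)\preceq(L',n')$ if $L\subsetneq L'$, or if $L=L'$ and $n\ge n'$. This partial order implies inclusion of the corresponding languages, because no element of $W_{L'}$ is deleted from $L'$. We claim that

$$L^{(n)}\subseteq\bigcup_{j=1}^rL_j^{(n_j)}\quad\Longrightarrow\quad(L,n)\preceq(L_j,n_j)\text{ for some }j.\tag{3}$$

If the conclusion fails, then for each $j$ either $L\not\subseteq L_j$, or $L_j=L$ and $n_j>n$. Let $M\in\mathcal M_L$ be the union of the $L_j$ of the first kind. Then $x(L,M,n)$ lies in $L^{(n)}$ and in no $L_j^{(n_j)}$. This proves (3). Hence inclusion in $\mathcal D$ coincides with $\preceq$, and Condition 4 holds when we keep one name for each pair $(L,n)$.

*Covers.* If $n+1<|G_L|$, then $\{L^{(n+1)}\}$ is a cover of $L^{(n)}$. If $n+1=|G_L|$, then $W_L$ is empty or punctured. By Lemma 18, it is the union of finitely many proper sublanguages of $L$ in $\mathcal C$. By [C-2], these form a cover of $L^{(n)}$.

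*Effectiveness.* The distinction between the two cases above, membership in $G_L$ and $\mathcal M_L$, each inequality $n<|G_L|$, and equality of $W_L$ with a given finite union are all first-order. In the second case, list the pairs $(M,n)$ effectively and choose their objects in increasing order of a fixed enumeration of $X$. Then membership in $L^{(n)}$ is decidable and the covers are computable. Lemma 11 gives (b). □

Condition [P] is arithmetical in an index of the concept class, that is, in the programs presenting it. Without [C-3], no arithmetical condition can take its place in the oracle form of Theorem 19.

**Theorem 20.** With oracles allowed, each of (b) and (c) in Theorem 19 defines a $\Sigma^1_1$-complete set of indices of concept classes. Hardness holds already for classes $\mathcal C$ satisfying Condition 4 such that $\mathcal C^*$ satisfies [P].

*Proof.* Each statement asserts the existence of a countable family and an operator with arithmetical properties, so it is $\Sigma^1_1$. For hardness, we reduce from the $\Sigma^1_1$-complete problem of whether a computable tree $\Theta\subseteq\mathbb N^{<\omega}$ has an infinite path (Rogers, 1967). We may assume that $\Theta$ contains all sequences of length at most one.

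*The class.* For $a=(s,k,b)\in\Theta\times\mathbb N\times\{0,1\}$, let $B_a$ consist of the nodes of $\Theta$ that properly extend $s$ and whose first entry after $s$ has $k$-th binary digit $b$. The objects are the nodes of $\Theta$ and distinct new objects $w_n$, $c_n$, $m_{a,n}$ for $n\in\mathbb N$. Put $W=\{w_n\mid n\in\mathbb N\}$, and let $\mathcal C$ consist of

$$W_n=\{w_0,\dots,w_n\},\qquad P=W\cup\Theta,\qquad M_a=W\cup B_a\cup\{m_{a,n}\mid n\in\mathbb N\}.$$

These languages are distinct and have the keys $w_n$, the root of $\Theta$, and $m_{a,0}$, respectively. So Condition 4 holds.

Let $K$ be a punctured language of $\mathcal C^*$. If $K$ is finite, it is its own tell-tale. If it is cofinite in $X$, some $\{c_n\}$ is a tell-tale. Otherwise $K$ contains an object $x\notin W$ and includes only finitely many of the languages $P$ and $M_a$. Then only finitely many members of $\mathcal C^*$ lie between $\{x\}$ and $K$, so $K$ again has a tell-tale. Thus [P] holds.

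*A path implies (b).* Let $s_0,s_1,\dots$ be an infinite path with $|s_n|=n$. Add the languages

$$X\setminus\{c_i\mid i<n\},\qquad M_a\setminus\{m_{a,i}\mid i<n\},\qquad Q_{n+1}=W\cup\{s_i\mid i\ge n+1\}$$

for all $n\ge0$. They have the keys $c_n$, $m_{a,n}$, and $s_{n+1}$, respectively. For the last of these we use that each $B_a$ is closed under extension in $\Theta$. The old keys remain keys, so Condition 4 holds when each language is named once.

Deleting the stated key from any language other than $P$ leaves a member of the extension or the empty set. This gives a cover, since every proper sublanguage omits the key. The language $P$ has the cover $\{Q_1\}$. Lemma 11, with the path as oracle, gives (b).

*Statement (c) implies a path.* Let $\mathcal D$ witness (c). By [C-1] we identify its hypotheses with their languages, and by [R-3] all steps are strict. Write $P=P_1\cup\dots\cup P_r$ with $P_i\in\mathcal D$. Consider the finitely branching forest of all sequences of steps that start at some $P_i$ and visit only languages meeting $\Theta$.

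Suppose this forest is finite. Each $w_n$ belongs to some $N\in\mathcal D$ with $N\subseteq W_n$. By [C-2], $N$ lies within some $P_i$. By [A-2], we can take steps from $P_i$ through supersets of $N$ until we first reach a subset of $W$. As the forest is finite, only finitely many subsets of $W$ arise in this way. Their union is $W$, so $W\in\mathcal D^*$. But the languages $W_n$ show that $W$ has no tell-tale in $\mathcal D^*$. This contradicts Theorem 5 and Lemma 10.

König's lemma therefore gives a chain $N_0\supsetneq N_1\supsetneq\cdots$ in $\mathcal D$ of subsets of $P$, all meeting $\Theta$. Let $t_j$ be the longest common prefix of the nodes in $N_j$.

We have $t_j\in N_j$. Otherwise, two nodes of $N_j$ differ in some binary digit $k$ of their first entry after $t_j$. Then $N_j$ lies within $M_{(t_j,k,0)}\cup M_{(t_j,k,1)}$ but within neither set. Both sets belong to $\mathcal D^*$, so this contradicts [C-2].

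We also have $t_j\notin N_{j+1}$. Otherwise,

$$N_j\subseteq N_{j+1}\cup M_{(t_j,0,0)}\cup M_{(t_j,0,1)},$$

although none of the three sets contains $N_j$. This again contradicts [C-2].

Hence each $t_{j+1}$ properly extends $t_j$, and $\Theta$ has an infinite path. Since (b) implies (c), both are equivalent to the existence of a path. □

Taking $\Theta$ to consist of the sequences of length at most one gives a concrete separation. The unions of the resulting class satisfy the condition of Theorem 15, but they lie in no class $\mathcal D^*$ with $\mathcal D$ refinable and satisfying Condition 4.

### Comparison with Other Learnability Conditions

A class has *finite elasticity* if there are no objects $x_0,x_1,\dots$ and members $L_1,L_2,\dots$ such that each $L_n$ contains $x_0,\dots,x_{n-1}$ but not $x_n$ (Wright, 1989; Motoki, Shinohara, and Wright, 1991). Inside a language without a tell-tale, such sequences can be chosen inductively. So finite elasticity implies [P].

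Shinohara and Arimura (2000) proved unbounded unions learnable by establishing their finite elasticity. Up to auxiliary hypotheses and an oracle, this route is subsumed by Theorem 5.

**Corollary 21.** If $\mathcal C^*$ has finite elasticity, then, with an oracle, $\mathcal C\subseteq\mathcal D^*$ for a refinable $\mathcal D$ satisfying Condition 4.

*Proof.* Let $[x]$ be the intersection of all members of $\mathcal C\cup\{X\}$ containing $x$, and put $\mathcal B=\{[x]\mid x\in X\}$. Then $x$ is a key of $[x]$ in $\mathcal B$.

Every language $K$ has a finite subset $T$ with $K\subseteq\bigcup_{t\in T}[t]$. Otherwise, we can choose $x_0,x_1,\dots$ in $K$ with $x_n\notin[x_i]$ for $i<n$. For each $i<n$, take a member of $\mathcal C$ containing $x_i$ but not $x_n$, and let $L_n$ be the union of these members. This contradicts finite elasticity.

Such a set $T$ is a tell-tale of $K$ in $\mathcal B^*$. It also follows that $\mathcal B^*$ consists of all languages $K$ for which $x\in K$ implies $[x]\subseteq K$. So $\mathcal B^*$ includes $\mathcal C$ and is closed under nonempty intersections. Apply Theorem 19 to $\mathcal B$. □

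A *characteristic set* of a member $L$ is a finite $S\subseteq L$ such that every member containing $S$ contains $L$. The next two classes have characteristic sets, yet they fall on opposite sides of Theorem 15.

**Example 22.** Let $X=\Sigma^*$ for a finite alphabet $\Sigma$. A regular language $L$ is *zero-reversible* if and only if $uv,u'v,uw\in L$ always implies $u'w\in L$. This property is decidable, and these languages have computable characteristic sets (Angluin, 1982).

The class is not refinable. A zero-reversible subset of $a^*$ containing $(a^p)^*$ and $(a^q)^*$ for distinct primes $p,q$ has periods $p$ and $q$, and so equals $a^*$. Thus $a^*$ has no cover, whereas the refinements of a hypothesis fitting $a^*$ would form one.

However, we can compute a tell-tale of every punctured language $K$. If $K$ is zero-reversible, take its characteristic set. Otherwise take three words $uv,u'v,uw\in K$ with $u'w\notin K$. By the remark after Theorem 15, the class has a refinable extension consisting of regular languages, with no oracle.

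**Example 23.** Let $X=\mathbb Q^2$ and $L_{a,b}=\{(x,y)\mid x\ge a,\ y\ge b\}$. With positive integer corners $(a,b)$, this is the running example of Okayama et al. Let $\mathcal C$ allow positive rational corners instead.

Each corner is a key, so Condition 4 holds and $\mathcal C^*$ has characteristic sets. An IIM identifies $\mathcal C^*$ by using the minimal examples seen so far as corners. But every finite subset of $K=L_{1,1}\setminus\{(1,1)\}$ lies within

$$L_{1+\varepsilon,1}\cup L_{1,1+\varepsilon}\subsetneq K$$

for some rational $\varepsilon>0$. So not even $\mathcal C^2$ has a refinable extension, with any oracle.

Okayama et al. (2014, Example 29) give a refinable class without characteristic sets. Hence [P] and the existence of characteristic sets are incomparable.

## 4 Concluding Remarks

We have shown that, with auxiliary hypotheses and up to computability, refinement operators learn exactly the classes whose punctured languages have tell-tales. For unbounded unions, one extension serves the base class, all its bounded unions, and its unbounded unions. For compact classes satisfying [C-3], the extension can be kept compact, while in general the existence of a compact extension is $\Sigma^1_1$-complete.

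The constructions of Theorems 15 and 19 are effective for elementary classes. Example 17 shows that an oracle-free characterization for all concept classes needs a further computability condition, which we have not identified. It also remains open whether [P] for $\mathcal C^*$ is decidable when $\mathcal C$ is automatic.
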